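\documentclass[reqno]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{enumerate}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[left=1.25in, right=1.25in, top=.9in, bottom=.9in]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\F}{\mathcal F}
\newcommand{\ve}[1]{\mathbf{#1}}
\newcommand{\one}{\ve 1}
\newcommand{\eoproof}{\hspace*{\fill} $\square$ \vspace{5pt}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\xc}{xc}

\title{Tight Limits on Polyhedral Models for Optimization over the Set of Circuits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
The circuits of a polyhedron are directions, so they must be normalized before one can optimize over them. Borgwardt and Viss showed that the circuits, normalized by the 1-norm of the change in the slacks, are described by a linear program of linear size. We determine what is possible for every other symmetric norm $\nu$, scaled so that unit vectors have length one.

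First, we prove that an exact polyhedral model for the $\nu$-normalized circuits of a standard form polyhedron with $n$ variables may require $2^{\Omega(n/\log n)}$ inequalities. Next, let $s$ be the usual bound on the support of a circuit, which is the rank of the constraint matrix plus one in standard form. The 1-norm model approximates the $\nu$-normalized circuits within the factor $\rho_\nu(s)=s/\nu(\ve e_1+\dots+\ve e_s)$, which equals $s^{1-1/p}$ for the $p$-norm. We show that this factor is optimal, including its leading constant. For every fixed $\varepsilon>0$, a model of the strictly feasible circuits with factor $(1-\varepsilon)\rho_\nu(s)$ may require $2^{n^{\Omega(1)}}$ inequalities. These size bounds are unconditional.

Finally, unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm approximates a $\nu$-steepest circuit within $(1-\varepsilon)\rho_\nu(s)$. In particular, $\sqrt s$ is the threshold for approximating a Euclidean steepest edge at a degenerate vertex. If the circuits of a general form polyhedron are normalized by their own norm instead of that of the slacks, even exponential factors are NP-hard to achieve.
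\end{abstract}

\section{Introduction}

The \textit{circuits} of a polyhedron go back to the elementary vectors of Rockafellar \cite{r-69} and the test sets of Graver \cite{g-75}. They include the edge directions of the polyhedron for every choice of right-hand side, and each non-optimal solution of a linear program can be improved along one of them. An augmentation scheme must decide which of the possibly exponentially many circuits to follow. Since a circuit is only a direction, it is natural to compare circuits by their improvement per unit of length.

Borgwardt and Viss \cite{bv-22} gave an efficient way of making this comparison. For a pointed polyhedron $P=\{\ve x\in\R^n\colon A\ve x=\ve b,\ B\ve x\le\ve d\}$ with $m_B$ inequalities, they introduced the \textit{polyhedral model}
\begin{align*}
P_{A,B}=\Big\{(\ve x,\ve y^+,\ve y^-)\colon A\ve x=\ve 0,\ B\ve x=\ve y^+-\ve y^-,\ \one^T\ve y^++\one^T\ve y^-=1,\ \ve y^+,\ve y^-\ge\ve 0\Big\}.
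\end{align*}
Apart from at most $m_B$ trivial vertices, the vertices of $P_{A,B}$ correspond to the circuits $\ve g$ scaled to $\|B\ve g\|_1=1$. Faces of the model represent the circuits that are strictly feasible at a point, or sign-compatible with a direction. Hence, one linear program finds a steepest circuit in any of these families.

The model is tied to the 1-norm. One may prefer the Euclidean norm, as in the steepest-edge rule of the simplex method, or the maximum norm, or the sum of the few largest entries. In this paper, we ask whether the model can be extended to any such norm, exactly or approximately. For symmetric norms, we show that the best worst-case guarantee comes from ignoring the norm and using $P_{A,B}$ as it stands.

\subsection{Optimization over Circuits}

De Loera, Hemmecke, and Lee \cite{dhl-15} analyzed three rules for selecting a circuit in standard form: Dantzig descent, deepest descent, and steepest descent in the 1-norm. The last of these has been implemented via the polyhedral model \cite{bv-20}; see \cite{env-22} for a survey of its convergence. De Loera, Kafer, and Sanit\`a \cite{dks-22} proved that the first two rules are NP-hard to carry out. For polyhedra in general form, they define steepest descent through $\|\ve g\|_1$ rather than $\|B\ve g\|_1$, and they compute such a circuit efficiently at the vertices of 0/1 polytopes. Minimizing the total $p$-norm length of a circuit walk is NP-hard for $p>1$ \cite{bgkls-24}.

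The work closest to our hardness results is that of Borgwardt, Brand, Feldmann, and Kouteck\'y \cite{bbfk-21}. They show that deepest-descent steps are NP-hard to approximate within $O(n^{1-\varepsilon})$, by a reduction from the longest directed cycle problem \cite{bhk-04}. Under unit costs, a directed cycle with $l$ arcs has steepness $l^{1-1/p}$ in the $p$-norm. Thus, the same reduction rules out the factor $s^{1-1/p-\varepsilon}$ for the strictly feasible circuits of a network with $s$ nodes. This leaves a polynomial gap to the guarantee of the polyhedral model, and it says nothing about norms that differ from the 1-norm by a bounded factor.

Networks also give a first bound on the size of exact models. For $p>1$ and a complete digraph with $n$ arcs, the Hamiltonian cycles span a face of the convex hull of the $p$-normalized circuits. This hull therefore has extension complexity $2^{\Omega(\sqrt n)}$ by the bound of Rothvo\ss\ \cite{r-17} for the traveling salesman polytope. However, networks cannot settle the question for all norms. For instance, $\max\{\|\cdot\|_\infty,\frac12\|\cdot\|_1\}$ agrees with $\frac12\|\cdot\|_1$ on every cycle of a loopless network. We are not aware of earlier size bounds for approximate models of circuits.

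\subsection{Main Results}

We call a norm $\nu$ a \textit{normalization} if it depends only on the absolute values of the entries and each unit vector has length one. It is \textit{symmetric} if it also ignores the order of the entries. For a family $\F$ of circuits, a polyhedral model should describe the polytope
\begin{align*}
K_\nu(\F)=\conv\big(\{\ve 0\}\cup\{\ve g/\nu(B\ve g)\colon\ve g\in\F\}\big),
\end{align*}
possibly with the help of additional variables. For any circuit $\ve g$, the vector $B\ve g$ has at most $s=m_B-n+\rank(A)+1$ nonzero entries. In Section~\ref{sec:normalizations}, we observe that the model of \cite{bv-22} therefore approximates $K_\nu(\F)$ for each symmetric $\nu$ within the factor
\begin{align*}
\rho_\nu(s)=\frac{s}{\nu(\ve e_1+\dots+\ve e_s)}
\end{align*}
(Proposition~\ref{prop:upper}). We then give the construction behind all of our lower bounds. It turns the sparse solutions of a linear system into circuits that are dominated by a prescribed vector (Algorithm~\ref{alg:encode}).

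Section~\ref{sec:models} contains our unconditional results. Let $\nu$ be any symmetric normalization other than the 1-norm. We prove in Theorem~\ref{thm:face} that the convex hull of the 0/1 solutions of any feasible system of equations with nonnegative integer coefficients is a face of some $K_\nu(\F)$, with only a linear increase in the number of variables. Here $\F$ may be the set of all circuits or the set of strictly feasible circuits. It follows that an exact model can require $2^{\Omega(n/\log n)}$ inequalities, and that semidefinite models do not have polynomial size either (Corollary~\ref{cor:exact}). For comparison, listing all circuits gives a model of size $2^{O(n)}$.

Our main result, Theorem~\ref{thm:approximate}, extends this to approximations. For each $\varepsilon>0$, we construct standard form matrices for which every polyhedron $Q$ with
\begin{align*}
K_\nu(\F)\subseteq Q\subseteq(1-\varepsilon)\rho_\nu(s)\,K_\nu(\F)
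\end{align*}
requires $2^{n^{\Omega(1)}}$ inequalities, where $\F$ is the set of strictly feasible circuits at a vertex. The same matrices work for all symmetric normalizations at once. Thus, the size of the best model jumps from linear to $2^{n^{\Omega(1)}}$ exactly at the factor attained by $P_{A,B}$.

In Section~\ref{sec:hardness}, we show that algorithms face the same threshold. For a symmetric $\nu$, it is NP-hard to approximate a $\nu$-steepest circuit within $(1-\varepsilon)\rho_\nu(s)$, whether we optimize over all, strictly feasible, or sign-compatible circuits (Theorem~\ref{thm:hardness}). Without symmetry, we still determine which constant factors are achievable, and the 1-norm remains the only tractable normalization (Corollary~\ref{cor:unique}). Lastly, the use of $B\ve g$ in \cite{bv-22} is essential: with $\nu(\ve g)$ in place of $\nu(B\ve g)$, the problem in general form is NP-hard to approximate within $2^{n^C}$ for every constant $C$, even for the 1-norm (Theorem~\ref{thm:direction}).

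Our matrices have large entries, so the results make no claim about special classes such as totally unimodular matrices. Also, we prove the sharp size bound of Theorem~\ref{thm:approximate} only for strictly feasible and sign-compatible circuits. For the set of all circuits, we prove the size bound for exact models and the sharp NP-hardness.

\section{Circuits and Normalizations}\label{sec:normalizations}

Let $P=\{\ve x\in\R^n\colon A\ve x=\ve b,\ B\ve x\le\ve d\}$ be pointed. A nonzero $\ve g\in\ker(A)$ is a \textit{circuit} if no nonzero $\ve g'\in\ker(A)$ has $\supp(B\ve g')\subsetneq\supp(B\ve g)$. We do not distinguish a circuit from its positive multiples. By \cite[Lemma 1]{bv-22}, a nonzero $\ve g\in\ker(A)$ is a circuit exactly when $A$ and the rows of $B$ that vanish on $\ve g$ together have rank $n-1$. Consequently,
\begin{align*}
|\supp(B\ve g)|\le s:=m_B-n+\rank(A)+1.
\end{align*}
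In standard form we have $B=-I$ and $s=\rank(A)+1$, and we speak of the \textit{circuits of $A$}. Their supports are the minimal dependent sets of columns of $A$.

We consider the three families of \cite{bv-22}: all circuits; the circuits that are \textit{strictly feasible} at a point $\ve x_0\in P$, meaning that $\ve x_0+\alpha\ve g\in P$ for some $\alpha>0$; and the circuits that are \textit{sign-compatible} with some $\ve u\in\ker(A)$, meaning that each nonzero entry of $B\ve g$ has the same sign as the corresponding entry of $B\ve u$.

For the cone $\{\ve x\colon A\ve x=\ve 0,\ \ve x\ge\ve 0\}$, we write $\mathcal C(A)$ for the set of all circuits and $\mathcal C^+(A)$ for the nonnegative ones. The latter are the strictly feasible circuits at the vertex $\ve 0$, and they generate the edges of the cone. They are also the circuits sign-compatible with any point in the relative interior of the cone.

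\begin{definition}\label{def:normalization}
A \textit{normalization} is a norm $\nu$ on the finitely supported real sequences that is invariant under sign changes of the entries and satisfies $\nu(\ve e_i)=1$ for all $i$. It is \textit{symmetric} if it is invariant under permutations of the entries. Its \textit{distortion} is
\begin{align*}
\rho_\nu(s)=\sup\{\|\ve y\|_1/\nu(\ve y)\colon 1\le|\supp(\ve y)|\le s\}.
\end{align*}
\end{definition}

\noindent We identify $\R^m$ with the first $m$ coordinates. Invariance under sign changes makes $\nu$ monotone in the absolute values of the entries, so $\|\ve y\|_\infty\le\nu(\ve y)\le\|\ve y\|_1$. The condition $\nu(\ve e_i)=1$ is a convention, since weights can be moved into the rows of $B$.

\subsection{Approximation via the 1-Norm Model}

The \textit{size} $\xc(Q)$ of a polyhedron $Q$ is its extension complexity: the least number of inequalities in a description of a polyhedron that maps affinely onto $Q$. Size does not increase under affine maps or intersections with hyperplanes.

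Given an objective $\ve c$ to be minimized, the \textit{$\nu$-steepness} of a circuit is $-\ve c^T\ve g/\nu(B\ve g)$. An algorithm \textit{approximates a $\nu$-steepest circuit in $\F$ within $\alpha$} if, whenever the largest steepness in $\F$ is positive, it returns a circuit in $\F$ with at least $1/\alpha$ times this steepness. We first compute the distortion of a symmetric normalization. Let $\one_k$ denote the all-ones vector in $\R^k$.

\begin{lemma}\label{lem:distortion}
If $\nu$ is symmetric, then $\rho_\nu(s)=s/\nu(\one_s)$, and $\rho_\nu(k)\ge\frac ks\,\rho_\nu(s)$ for $k\le s$.
\end{lemma}
\begin{proof}
By symmetry, it suffices to consider nonnegative $\ve y\in\R^s$. The average of the cyclic shifts of $\ve y$ is $\frac{\|\ve y\|_1}{s}\one_s$. Hence $\nu(\ve y)\ge\frac{\|\ve y\|_1}{s}\nu(\one_s)$, with equality for $\ve y=\one_s$. The second claim follows from $\nu(\one_k)\le\nu(\one_s)$.
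\eoproof\end{proof}

The following consequence of \cite{bv-22} is the benchmark for the rest of the paper.

\begin{proposition}\label{prop:upper}
Let $\nu$ be a normalization and let $\F$ be one of the three families of circuits. There is a polytope $Q$ of size at most $2m_B+1$ with $K_\nu(\F)\subseteq Q\subseteq\rho_\nu(s)K_\nu(\F)$. For rational data, a $\nu$-steepest circuit in $\F$ can be approximated within $\rho_\nu(s)$ in polynomial time.
\end{proposition}
\begin{proof}
Write $K_1$ for the polytope obtained from the 1-norm. Take the face of $P_{A,B}$ that represents $\F$ \cite[Theorems 4--6]{bv-22}, and relax its normalizing equation to $\one^T\ve y^++\one^T\ve y^-\le1$. The result has at most $2m_B+1$ inequalities and projects onto $K_1(\F)$. Each circuit satisfies
\begin{align*}
\nu(B\ve g)\le\|B\ve g\|_1\le\rho_\nu(s)\,\nu(B\ve g).
\end{align*}
Therefore $K_1(\F)\subseteq K_\nu(\F)\subseteq\rho_\nu(s)K_1(\F)$, and we may take $Q=\rho_\nu(s)K_1(\F)$. By the same inequalities, a steepest circuit for the 1-norm, which is found by linear programming, has the required $\nu$-steepness.
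\eoproof\end{proof}

\subsection{Encoding Sparse Solutions as Circuits}

Consider an integer system $H\ve z=\ve f$ with $\ve f\ne\ve 0$. A solution is \textit{basic} if the columns of $H$ in its support are independent. We build a matrix with $R$ rows by compressing the system and replacing the right-hand side with $k$ nearly equal columns. A circuit that uses two of these $k$ columns has room for at most $R-1$ others. Unless its first $k$ entries almost cancel, it must then contain a sparse solution.

The use of nearly dependent columns to create a gap is in the spirit of Khachiyan \cite{k-95} and Tun\c cel \cite{t-99}. The compression is the known truncation of a linear matroid by a Vandermonde matrix \cite{gr-08,lmps-18}. We give a proof of the version that we need.

\begin{lemma}\label{lem:truncation}
Let $D$ be a nonzero integer matrix with $h$ rows and entries of absolute value at most $\Delta_0$. Let $\lambda=(h^2\Delta_0)^h+1$, and let $G\in\Z^{R\times h}$ have entries $G_{ij}=\lambda^{ij}$. If at most $R$ columns of $D$ are independent, then so are the same columns of $GD$.
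\end{lemma}
\begin{proof}
Let $D'$ consist of $r\le R$ independent columns, and let $G'$ be the first $r$ rows of $G$. Regard $\lambda$ as an indeterminate. By the Cauchy--Binet formula,
\begin{align*}
\det(G'D')=\sum_J\det(G'_J)\det(D'_J),
\end{align*}
where $J=\{j_1<\dots<j_r\}$ selects columns of $G'$ and rows of $D'$. By the rearrangement inequality, $\det(G'_J)$ has degree exactly $\sum_i ij_i$. The sets $J$ with $\det(D'_J)\ne0$ are the bases of a matroid. The basis obtained by greedily choosing the largest indices is componentwise at least as large as any other, so it alone attains the largest degree. Hence $\det(G'D')$ is a nonzero integer polynomial. Its coefficients have absolute value at most $\binom hr(r!)^2\Delta_0^r\le(h^2\Delta_0)^h$. A nonzero integer root divides the lowest nonzero coefficient, so the given $\lambda$ is not a root.
\eoproof\end{proof}

Algorithm~\ref{alg:encode} also takes a positive vector $\ve q\in\Z^k$, with $2\le k\le R$, and a rational tolerance $\tau\in(0,1)$. It runs in time polynomial in $R$ and the encoding length of its input.

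\begin{algorithm}
\caption{Encoding Sparse Solutions as Circuits}\label{alg:encode}
\begin{algorithmic}[1]
\Procedure{Encode}{$H,\ve f,R,\ve q,\tau$}\Comment{Computes a matrix $A$ with $R$ rows}
\State $V\gets$ the $(k-1)\times k$ matrix with rows $(q_{i+1}\ve e_i-q_i\ve e_{i+1})^T$
\State $D\gets\left(\begin{smallmatrix}H&\ve f&0\\0&\ve 0&V\end{smallmatrix}\right)$
\State $(\tilde H\ \ \tilde{\ve f}\ \ \tilde V)\gets GD$, with $G$ as in Lemma~\ref{lem:truncation}
\State $\Delta\gets$ the largest absolute value of an entry of $GD$
\State $\Theta\gets R!\,\Delta^R$, \quad $\zeta\gets\tau/\Theta$, \quad $\eta\gets\tau/(2R\Theta)$
\State \textbf{return} $A=\big(-\tilde{\ve f}\,\one_k^T-\zeta\tilde V\ \ \big|\ \ \eta^{-1}\tilde H\big)$
\EndProcedure
\end{algorithmic}
\end{algorithm}

We always write a vector in the domain of $A$ as $(\ve v,\eta\ve z)$ with $\ve v\in\R^k$. It lies in $\ker(A)$ if and only if
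\begin{align}\label{eq:kernel}
\tilde H\ve z=(\one^T\ve v)\,\tilde{\ve f}+\zeta\tilde V\ve v.
\end{align}

\begin{lemma}\label{lem:encode}
The first $k$ columns of the matrix $A$ from Algorithm~\ref{alg:encode} are independent, and the following hold.
\begin{enumerate}[(a)]
\item For each solution $\ve z^0$ of $H\ve z=\ve f$, the vector $\ve g(\ve z^0):=(\ve q,\eta\|\ve q\|_1\ve z^0)$ lies in $\ker(A)$. If $\ve z^0$ is basic and has at most $R-k+1$ nonzero entries, then $\ve g(\ve z^0)$ is a circuit, and $\nu(\ve g(\ve z^0))\le(1+\tau k)\,\nu(\ve q)$ for every normalization $\nu$.
\item Each circuit $(\ve v,\eta\ve z)$ of $A$ with $\ve v\ne\ve 0$ satisfies $\eta\|\ve z\|_1\le\tau\|\ve v\|_1$.
\item Let $(\ve v,\eta\ve z)$ be a circuit of $A$ with $|\one^T\ve v|>\tau\|\ve v\|_1$ and $|\supp(\ve z)|\le R-1$. Then $H\ve z=\ve f$ has a basic solution $\ve z^0$ with $\supp(\ve z^0)\subseteq\supp(\ve z)$ and $\|\ve z-(\one^T\ve v)\ve z^0\|_\infty\le\tau\|\ve v\|_1$.
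\item If $H$ is nonnegative and has no zero column, then $\tilde H$ is entrywise positive.
\end{enumerate}
\end{lemma}
\noindent Since $A$ has $R$ rows, the support condition in (c) is automatic if $\ve v$ has at least two nonzero entries.

\begin{proof}
We have $V\ve q=\ve 0$, and the first $k-1$ columns of $V$ are independent. Write any $\ve v\in\R^k$ as $\mu\ve q+\ve v'$ with $v'_k=0$, so that $\tilde V\ve v=\tilde V\ve v'$. By Lemma~\ref{lem:truncation}, the vector $\tilde{\ve f}$ and the first $k-1$ columns of $\tilde V$ are independent. Thus (\ref{eq:kernel}) with $\ve z=\ve 0$ forces $\ve v'=\ve 0$ and $\one^T\ve v=0$, which gives $\ve v=\ve 0$. This proves the first claim. Part (d) holds because $G$ is positive.

For (b) and (c), we use a consequence of Cramer's rule. If $X$ consists of independent columns of $GD$, then every vector $\xi$ satisfies
\begin{align}\label{eq:cramer}
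\|\xi\|_\infty\le R!\,\Delta^{R-1}\|X\xi\|_\infty=\frac\Theta\Delta\|X\xi\|_\infty.
\end{align}
Let $(\ve v,\eta\ve z)$ be a circuit with $\ve v\ne\ve 0$, and let $S=\supp(\ve z)$. The column submatrix $\tilde H_S$ corresponds to a proper subset of the support of a circuit. Hence its columns are independent, and so are those of $H_S$. The right-hand side of (\ref{eq:kernel}) has entries of absolute value at most $2\Delta\|\ve v\|_1$. By (\ref{eq:cramer}), we get $\|\ve z\|_1\le2R\Theta\|\ve v\|_1$, which is (b).

Now assume the hypotheses of (c), and note that $\|\zeta\tilde V\ve v\|_\infty\le\frac{\tau\Delta}{\Theta}\|\ve v\|_1$. Suppose that $\ve f$ is not in the column span of $H_S$. As $|S|+1\le R$, the matrix $X=(\tilde H_S\ \ \tilde{\ve f})$ has independent columns by Lemma~\ref{lem:truncation}. Applying (\ref{eq:cramer}) to $\xi=(\ve z_S,-\one^T\ve v)$ gives $|\one^T\ve v|\le\tau\|\ve v\|_1$, a contradiction. So there is a solution $\ve z^0$ supported in $S$, and it is basic. Equation (\ref{eq:kernel}) becomes
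\begin{align}\label{eq:difference}
\tilde H\big(\ve z-(\one^T\ve v)\ve z^0\big)=\zeta\tilde V\ve v,
\end{align}
and (\ref{eq:cramer}) with $X=\tilde H_S$ yields the stated bound.

Finally, we prove (a). The vector $\ve g(\ve z^0)$ satisfies (\ref{eq:kernel}) because $\tilde H\ve z^0=\tilde{\ve f}$ and $\tilde V\ve q=\ve 0$. Let $\ve z^0$ be basic with support $S$, where $|S|+k-1\le R$. By Lemma~\ref{lem:truncation}, the columns of $\tilde H_S$ and the first $k-1$ columns of $\tilde V$ are independent. Any $(\ve v,\eta\ve z)\in\ker(A)$ with $\supp(\ve z)\subseteq S$ satisfies (\ref{eq:difference}), so $\ve v'=\ve 0$ and $\ve z=(\one^T\ve v)\ve z^0$. It is thus a multiple of $\ve g(\ve z^0)$, which shows that $\ve g(\ve z^0)$ is a circuit. By (b) and $\|\ve q\|_1\le k\|\ve q\|_\infty\le k\,\nu(\ve q)$, its norm is at most $\nu(\ve q)+\tau\|\ve q\|_1\le(1+\tau k)\nu(\ve q)$.
\eoproof\end{proof}

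\section{Lower Bounds for Polyhedral Models}\label{sec:models}

In this section, we bound the size of polyhedral models without any complexity assumption. We treat exact models in Section~\ref{sec:exact} and approximate models in Section~\ref{sec:approximate}.

\subsection{Exact Models}\label{sec:exact}

Billera and Sarangarajan \cite{bs-96} showed that all 0/1 polytopes occur as faces of traveling salesman polytopes. Normalized circuits have a similar universality as soon as the norm departs from the 1-norm.

\begin{theorem}\label{thm:face}
Let $\nu$ be a symmetric normalization other than the 1-norm, and let $k$ be the least integer with $\nu(\one_k)<k$. Let $Y=\{\ve y\in\{0,1\}^d\colon T\ve y=\ve t\}$ be nonempty, where $T$ is a nonnegative integer matrix. There is a matrix $A$ with $2d+k$ columns such that $K_\nu(\mathcal C(A))$ and $K_\nu(\mathcal C^+(A))$ both have a face that is affinely isomorphic to $\conv(Y)$.
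\end{theorem}

\begin{proof}
By Lemma~\ref{lem:distortion}, the integer $k\ge2$ exists, and $\nu$ agrees with the 1-norm on vectors with at most $k-1$ nonzero entries. Let $H\ve z=\ve f$ be the system
\begin{align*}
T\ve y=\ve t,\qquad\ve y+\bar{\ve y}=\one
\end{align*}
in the variables $\ve z=(\ve y,\bar{\ve y})$. Every solution has a nonzero entry in each pair $(y_i,\bar y_i)$. Hence, the solutions with at most $d$ nonzero entries are exactly the vectors $(\ve y,\one-\ve y)$ with $\ve y\in Y$, and these are basic.

Run Algorithm~\ref{alg:encode} with $R=d+k-1$, $\ve q=\one_k$, and $\tau<\min\{1/k,\,1-\nu(\one_k)/k\}$. By Lemma~\ref{lem:encode}(a), each $\ve y\in Y$ gives a nonnegative circuit
\begin{align*}
\ve g_{\ve y}=(\one_k,\ \eta k\ve y,\ \eta k(\one-\ve y)).
\end{align*}
All of these have the same norm as $\ve u=(\one_k,\eta k\one_d)\in\R^{k+d}$, and $\eta k\le\tau k<1$ by Lemma~\ref{lem:encode}(b). It suffices to find an inequality $\ve a^T\ve g\le\nu(\ve g)$ that holds for all circuits of $A$ and is tight only for the $\ve g_{\ve y}$. The corresponding face is then the convex hull of the points $\ve g_{\ve y}/\nu(\ve u)$.

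Choose $\ve a'\in\R^{k+d}$ with $\ve a'^T\ve u=\nu(\ve u)$ and $\ve a'^T\ve x\le\nu(\ve x)$ for all $\ve x\in\R^{k+d}$. After averaging over the permutations that fix $\ve u$, we may assume that $\ve a'=(a_1\one_k,a_2\one_d)$. Negating the second block of $\ve u$ shows that $a_2\ge0$. Exchanging two entries from different blocks shows that $a_1\ge a_2$, so $a_1>0$. Taking $\ve x=(\one_k,\ve 0)$ gives $a_1\le\nu(\one_k)/k<1-\tau$.

Set $\ve a=(a_1\one_k,a_2\one_{2d})$. A circuit $\ve g$ has at most $R+1=k+d$ nonzero entries. Let $|\ve g|$ be its entrywise absolute value, and let $\ve g^\downarrow\in\R^{k+d}$ list the largest entries of $|\ve g|$ in non-increasing order. Then
\begin{align*}
\ve a^T\ve g\le\ve a^T|\ve g|\le\ve a'^T\ve g^\downarrow\le\nu(\ve g),
\end{align*}
and each $\ve g_{\ve y}$ attains equality.

Conversely, suppose that a circuit $\ve g=(\ve v,\eta\ve z)$ attains equality. Then $\ve v\ge\ve 0$, and also $\ve z\ge\ve 0$ if $a_2>0$. If $\ve v=\ve 0$, then $\ve a^T\ve g>0$ forces $a_2>0$. In that case $\ve z$ is a nonzero nonnegative vector with $\tilde H\ve z=\ve 0$, contrary to Lemma~\ref{lem:encode}(d). So $\ve v\ne\ve 0$. If $\ve v$ had a zero entry, then Lemma~\ref{lem:encode}(b) would give
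\begin{align*}
\ve a^T\ve g\le(a_1+\tau)\|\ve v\|_1<\|\ve v\|_1=\nu(\ve v)\le\nu(\ve g).
\end{align*}
Hence all $k$ entries of $\ve v$ are positive, and $|\supp(\ve z)|\le d\le R-1$. By Lemma~\ref{lem:encode}(c), the support of $\ve z$ contains that of a solution, which must be $(\ve y,\one-\ve y)$ for some $\ve y\in Y$. Thus $\supp(\ve g_{\ve y})\subseteq\supp(\ve g)$, and $\ve g$ is a positive multiple of $\ve g_{\ve y}$.
\eoproof\end{proof}

We combine this with two known bounds. G\"o\"os, Jain, and Watson \cite{gjw-18} constructed bounded-degree graphs on $N$ nodes whose stable set polytopes have size $2^{\Omega(N/\log N)}$. Lee, Raghavendra, and Steurer \cite{lrs-15} proved that any semidefinite extended formulation of the correlation polytope $\conv\{\ve y\ve y^T\colon\ve y\in\{0,1\}^N\}$ needs matrices of order $2^{\Omega(N^{2/13})}$.

\begin{corollary}\label{cor:exact}
Let $\nu$ be a symmetric normalization other than the 1-norm. For infinitely many $n$, there is a matrix $A$ with $n$ columns for which $K_\nu(\mathcal C(A))$ and $K_\nu(\mathcal C^+(A))$ have size $2^{\Omega(n/\log n)}$. Likewise, there are matrices for which semidefinite extended formulations of these polytopes need order $2^{\Omega(n^{1/13})}$.
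\end{corollary}
\begin{proof}
The stable sets of a graph are described by one equation $y_u+y_v+y_{uv}=1$ per edge $uv$. For bounded degree, this uses $d=O(N)$ binary variables. For the correlation polytope, use binary variables $y_i$ and, for each pair $i<j$, four more binary variables subject to
\begin{align*}
y_{ij}^{00}+y_{ij}^{01}+y_{ij}^{10}+y_{ij}^{11}=1,\qquad y_{ij}^{00}+y_{ij}^{01}+y_i=1,\qquad y_{ij}^{00}+y_{ij}^{10}+y_j=1.
\end{align*}
Then $y_{ij}^{11}=y_iy_j$ and $d=O(N^2)$. Both claims follow from Theorem~\ref{thm:face}, since linear and semidefinite formulations pass to faces and projections.
\eoproof\end{proof}

A matrix with $n$ columns has fewer than $2^{n+1}$ circuits, so the first bound is optimal up to the logarithm in the exponent.

\subsection{Approximate Models}\label{sec:approximate}

To reach the factor $\rho_\nu(s)$, the prescribed vector $\ve q$ must occupy almost the entire support of a circuit. We therefore need a system whose intended solutions have far fewer than $R$ nonzero entries, and whose other solutions with fewer than $R$ nonzero entries are still under control. We obtain it from perfect matchings.

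Let $N\ge4$ be even, and let $E$ be the edge set of the complete graph on $N$ nodes. For a node set $U$, let $\ve y(\delta(U))$ be the sum of the entries of $\ve y\in\R^E$ on the edges leaving $U$. The incidence vector $\chi^M$ of a perfect matching satisfies $\chi^M(\delta(U))\ge1$ whenever $|U|$ is odd. Braun and Pokutta strengthened the theorem of Rothvo\ss\ \cite{r-17} as follows.

\begin{proposition}[{\cite[Theorem 3.1]{bp-15}}]\label{prop:matching}
Fix $\theta\in(0,1)$. Suppose that a polyhedron in $\R^E$ contains $\chi^M$ for every perfect matching $M$, and that its points satisfy $\ve y(\delta(U))\ge\theta$ for every odd set $U$. Then its size is $2^{\Omega(N)}$.
\end{proposition}
\noindent In the notation of \cite{bp-15}, such a polyhedron is a formulation of $\mathsf{Matching}(N)^*_{1-\theta}$, with the objective for $U$ realized by $\frac12(|U|-\ve y(\delta(U)))$.

We begin with a family of linear forms that detects every fractional vector many times.

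\begin{lemma}\label{lem:tests}
Let $m=16|E|^3$. There are $\ve r_1,\dots,\ve r_m\in\{0,1\}^E$ such that each $\ve y\in\R^E\setminus\Z^E$ has $\ve r_j^T\ve y\notin\Z$ for at least $m/4$ indices $j$.
\end{lemma}
\begin{proof}
Choose the $\ve r_j$ independently and uniformly at random. Fix a prime $\pi\le|E|^{|E|}$ and a nonzero $\xi\in\mathbb F_\pi^E$. Each product $\ve r_j^T\xi$ is nonzero with probability at least $1/2$. By Hoeffding's inequality, fewer than $m/4$ of them are nonzero with probability at most $\exp(-2|E|^3)$. There are at most $|E|^{|E|+|E|^2}\le2^{2|E|^3}$ pairs $(\pi,\xi)$. Hence, we can fix the $\ve r_j$ so that at least $m/4$ products are nonzero for every pair.

Suppose that $J=\{j\colon\ve r_j^T\ve y\in\Z\}$ has more than $3m/4$ elements. Then the vectors $\ve r_j$ with $j\in J$ span $\mathbb F_\pi^E$ for each prime $\pi\le|E|^{|E|}$. Taking $\pi=2$, we see that they generate a sublattice of $\Z^E$ of finite index. This index divides a nonzero determinant of a 0/1 matrix of order $|E|$, so it is at most $|E|^{|E|}$. The vectors do not span $\mathbb F_\pi^E$ if $\pi$ divides the index, so the index is one. Thus each unit vector is an integer combination of them, and $\ve y\in\Z^E$.
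\eoproof\end{proof}

Next, we ask for the values of these forms in several rounds. The resulting system resembles a Sherali--Adams lift \cite{sa-90}, and its analysis follows the conditioning idea of correlation rounding \cite{brs-11}, with support sizes in place of entropy.

\begin{lemma}\label{lem:system}
Fix an integer $\Gamma\ge2$. For each even $N\ge4$, there are an integer $w\ge N$ and an integer system $H\ve z=\ve f\ne\ve 0$ with a distinguished block $\ve y\in\R^E$ of variables such that:
\begin{enumerate}[(a)]
\item both $w$ and the number of variables are bounded by a polynomial in $N$;
\item for each perfect matching $M$, there is a nonnegative basic solution $\ve z^M$ with $\ve y=\chi^M$ and at most $w$ nonzero entries;
\item each nonnegative solution with at most $\Gamma w$ nonzero entries has $\ve y(\delta(U))\ge1/2$ for all odd $U$.
\end{enumerate}
\end{lemma}

\begin{proof}
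Take $\ve r_1,\dots,\ve r_m$ from Lemma~\ref{lem:tests}, and set $\ell=24\Gamma$ and $w=3m^\ell$. A \textit{history} is a sequence $\omega$ of at most $\ell$ pairs $(j,a)$, each consisting of a question $j\in\{1,\dots,m\}$ and an answer $a\in\{0,\dots,N\}$. We write $|\omega|$ for its length and $\omega(j,a)$ for its extension by one pair. There is a variable $t_\omega$ for each history, and a block $\ve y_\omega\in\R^E$ for each history with $|\omega|<\ell$. The distinguished block is $\ve y=\ve y_\emptyset$. The system consists of $t_\emptyset=1$ and
\begin{align}
\ve y_\omega(\delta(\{u\}))&=t_\omega&&\text{for }|\omega|<\ell\text{ and all nodes }u,\label{eq:degree}\\
\sum_at_{\omega(j,a)}=t_\omega,\qquad\sum_aa\,t_{\omega(j,a)}&=\ve r_j^T\ve y_\omega&&\text{for }|\omega|<\ell\text{ and all }j,\label{eq:answers}\\
\sum_a\ve y_{\omega(j,a)}&=\ve y_\omega&&\text{for }|\omega|<\ell-1\text{ and all }j.\label{eq:average}
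\end{align}
Part (a) holds because $\ell$ is constant.

For (b), set $t_\omega=1$ if each pair $(j,a)$ in $\omega$ has $a=\ve r_j^T\chi^M$, and $t_\omega=0$ otherwise. Set $\ve y_\omega=t_\omega\chi^M$. This is a solution, and its number of nonzero entries is
\begin{align*}
\sum_{i=0}^\ell m^i+\frac N2\sum_{i=0}^{\ell-1}m^i\le2m^\ell+Nm^{\ell-1}\le w.
\end{align*}
For any solution supported on these entries, the first equation of (\ref{eq:answers}) determines all $t_\omega$, and then (\ref{eq:degree}) determines all $\ve y_\omega$. Hence the solution is basic.

For (c), fix a nonnegative solution with at most $\Gamma w$ nonzero entries. We generate random histories $\emptyset=\omega_0,\omega_1,\dots,\omega_\ell$. In step $i$, choose a question $j_i$ uniformly and independently of the past. Then let $\omega_i=\omega_{i-1}(j_i,a)$ with probability $t_{\omega_{i-1}(j_i,a)}/t_{\omega_{i-1}}$. We say that the step \textit{branches} if at least two answers have positive probability.

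For fixed questions $j_1,\dots,j_\ell$, the histories that follow these questions and have $t_\omega>0$ form a rooted tree with all leaves at depth $\ell$. Each branching step on a root-leaf path leads to another leaf, so the number of branching steps is less than the number of leaves. Averaged over the $m^\ell$ sequences of questions, the number of leaves is at most $\Gamma w/m^\ell=3\Gamma$. Therefore, some step $i$ branches with probability at most $3\Gamma/\ell=1/8$.

Let $Y_l=\ve y_{\omega_l}/t_{\omega_l}$ for $l<\ell$. By (\ref{eq:answers}), the expected answer in step $i$, given $\omega_{i-1}$ and $j_i$, is $\ve r_{j_i}^TY_{i-1}$. The step branches whenever this is not an integer. By Lemma~\ref{lem:tests}, this has probability at least $1/4$ if $Y_{i-1}$ is not integral. Thus $Y_{i-1}$ is integral with probability at least $1/2$, and in that case it is a perfect matching by (\ref{eq:degree}).

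Finally, nonnegativity and (\ref{eq:degree}) give $\ve y_\omega=\ve 0$ whenever $t_\omega=0$. So (\ref{eq:average}) shows that all $Y_l$ have the same expectation $\ve y_\emptyset$. Since $Y_{i-1}\ge\ve 0$, we conclude for each odd $U$ that $\ve y_\emptyset(\delta(U))=\mathbb E[Y_{i-1}(\delta(U))]\ge1/2$.
\eoproof\end{proof}

We now apply Algorithm~\ref{alg:encode} to this system. Any good approximation of the normalized circuits then has a slice to which Proposition~\ref{prop:matching} applies.

\begin{lemma}\label{lem:slice}
Fix $\gamma\in(0,1/2)$ and an integer $\Gamma\ge2$. Let $N$ and $w$ be as in Lemma~\ref{lem:system}, let $R=\Gamma w$, and let $\ve q\in\Z^k$ be positive with $2\le k\le R-w+1$. There is a matrix $A$ with $R$ rows, rank at least $k$, and a number of columns polynomial in $N$, with the following property. For every normalization $\nu$ and every $0<\alpha\le(1-2\gamma)\|\ve q\|_1/\nu(\ve q)$, each polyhedron $Q$ with
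\begin{align*}
K_\nu(\mathcal C^+(A))\subseteq Q\subseteq\alpha K_\nu(\mathcal C^+(A))
\end{align*}
has size $2^{\Omega(N)}$, where the implied constant depends only on $\gamma$.
\end{lemma}

\begin{proof}
Run Algorithm~\ref{alg:encode} on the system of Lemma~\ref{lem:system}. Choose $\tau\le\min\{\gamma/k,\,1/(4|E|)\}$ smaller than the absolute value of every nonzero entry of every basic solution. For a vector $(\ve v,\eta\ve z)$, let $\ve y$ denote the distinguished block of $\ve z$. We claim that each $\ve g=(\ve v,\eta\ve z)\in\mathcal C^+(A)$ satisfies
\begin{align}\label{eq:valid}
\one^T\ve v-4\,\ve y(\delta(U))\le\nu(\ve g)\qquad\text{for all odd }U.
\end{align}
If $\ve v$ has at most one nonzero entry, the left-hand side is at most $\|\ve g\|_\infty\le\nu(\ve g)$. Otherwise, scale $\ve g$ so that $\one^T\ve v=\|\ve v\|_1=1$. Lemma~\ref{lem:encode}(c) gives a basic solution $\ve z^0$ with fewer than $R$ nonzero entries and $\|\ve z-\ve z^0\|_\infty\le\tau$. As $\ve z\ge\ve 0$, the choice of $\tau$ implies $\ve z^0\ge\ve 0$. By Lemma~\ref{lem:system}(c), we get $\ve y(\delta(U))\ge1/2-\tau|E|\ge1/4$. The left-hand side of (\ref{eq:valid}) is then nonpositive, which proves the claim.

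Let $\mu=\|\ve q\|_1/((1+\gamma)\nu(\ve q))$, so that $\alpha\le(1-2\gamma)(1+\gamma)\mu\le(1-\gamma)\mu$. By (\ref{eq:valid}) and $Q\subseteq\alpha K_\nu(\mathcal C^+(A))$, every point of $Q$ satisfies
\begin{align}\label{eq:relaxed}
\one^T\ve v-4\,\ve y(\delta(U))\le(1-\gamma)\mu\qquad\text{for all odd }U.
\end{align}
Consider the polyhedron
\begin{align*}
Q'=\{\ve y/\mu\colon(\ve v,\eta\ve z)\in Q,\ \one^T\ve v=\mu\}\subseteq\R^E.
\end{align*}
Its size is at most that of $Q$. By (\ref{eq:relaxed}), its points have value at least $\gamma/4$ on every odd cut.

It remains to check that $Q'$ contains each $\chi^M$. By Lemma~\ref{lem:encode}(a), the vector $\ve g(\ve z^M)$ is a nonnegative circuit with norm at most $(1+\gamma)\nu(\ve q)$. Since $K_\nu(\mathcal C^+(A))$ contains the origin, it contains $\ve g(\ve z^M)/((1+\gamma)\nu(\ve q))$. This point of $Q$ has $\one^T\ve v=\mu$ and $\ve y=\mu\chi^M$. The lemma now follows from Proposition~\ref{prop:matching} with $\theta=\gamma/4$.
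\eoproof\end{proof}

Choosing $\ve q$ as long as possible shows that the factor in Proposition~\ref{prop:upper} cannot be improved.

\begin{theorem}\label{thm:approximate}
For each $\varepsilon\in(0,1)$, there is a $\beta>0$ such that the following holds for infinitely many $n$. There is a matrix $A$ with $n$ columns and $s=\rank(A)+1\ge n^\beta$ such that, for every symmetric normalization $\nu$, each polyhedron $Q$ with
\begin{align*}
K_\nu(\mathcal C^+(A))\subseteq Q\subseteq(1-\varepsilon)\rho_\nu(s)\,K_\nu(\mathcal C^+(A))
\end{align*}
has size at least $2^{n^\beta}$.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:slice} with $\gamma=\varepsilon/4$, $\Gamma=\lceil2/\varepsilon\rceil$, $k=R-w+1$, and $\ve q=\one_k$. We have $k<s\le R+1$ and $k/(R+1)\ge1-1/\Gamma\ge1-\varepsilon/2$. By Lemma~\ref{lem:distortion},
\begin{align*}
(1-\varepsilon)\rho_\nu(s)\le(1-\varepsilon/2)^2\rho_\nu(s)\le(1-2\gamma)\rho_\nu(k)=(1-2\gamma)\frac{\|\ve q\|_1}{\nu(\ve q)}.
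\end{align*}
Thus $\xc(Q)=2^{\Omega(N)}$. Moreover, $n\ge k\ge w\ge N$, and $n\le N^C$ for a constant $C$ depending only on $\varepsilon$. The theorem follows with $\beta=1/(2C)$ for all large even $N$.
\eoproof\end{proof}

For example, the Euclidean unit vectors along the edges of a standard form cone, together with the origin, have a convex hull that can be approximated within $\sqrt s$ using $2n+1$ inequalities. The factor $0.99\sqrt s$ can require $2^{n^{\Omega(1)}}$ inequalities.

\section{Hardness of Optimization over Circuits}\label{sec:hardness}

Lower bounds on size do not exclude efficient algorithms, as the matching polytope shows. In this section, we prove that no polynomial-time algorithm improves on the polyhedral model unless $\mathrm P=\mathrm{NP}$ (Section~\ref{sec:steepest}). We then consider normalizing by the circuit itself (Section~\ref{sec:direction}). Both results start from a theorem of Guruswami and Raghavendra.

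\begin{proposition}[\cite{gr-09}]\label{prop:equations}
Fix $\gamma\in(0,1/2)$. Given $L$ linear equations with integer coefficients, it is NP-hard to distinguish whether some integer vector satisfies at least $(1-\gamma)L$ of them, or no real vector satisfies more than $\gamma L$ of them.
\end{proposition}

We restate this in terms of sparse solutions.

\begin{lemma}\label{lem:sparse}
Fix a rational $\gamma\in(0,1/8]$. Suppose that we are given an integer system $H\ve z=\ve f\ne\ve 0$ in $2L$ variables, together with a strictly positive solution. Let $w=\lfloor\gamma L\rfloor$ and $R=L-w$. It is NP-hard to distinguish the following cases, even if $L$ exceeds any given constant:
\begin{enumerate}
\item[\rm(Y)] there is a nonnegative basic solution with at most $w$ nonzero entries;
\item[\rm(N)] every solution has at least $R$ nonzero entries.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $C\ve u=\ve d$ be an instance from Proposition~\ref{prop:equations}. We may repeat all equations to make $L$ large, and we may assume that the system has no exact solution. Compute an integer matrix $H_0$ whose kernel is the column space of $C$, and set $\ve f=H_0\ve d\ne\ve 0$. The solutions of $H_0\ve z'=\ve f$ are the residuals $\ve d-C\ve u$. So a sparsest solution, which is basic, has at most $w$ nonzero entries in the first case and at least $L-w$ in the second. Now take $H=(H_0\ \ {-H_0})$. Splitting a sparsest solution into its positive and negative parts gives (Y). In the second case, (N) holds because $\ve z^+-\ve z^-$ has no more nonzero entries than $(\ve z^+,\ve z^-)$. Splitting $\ve d$ and adding $\one$ to both parts gives a strictly positive solution.
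\eoproof\end{proof}

\subsection{Steepest-descent Circuits}\label{sec:steepest}

The next theorem matches the algorithmic part of Proposition~\ref{prop:upper}. Its proof never evaluates $\nu$, so no assumption on the computability of the norm is needed.

\begin{theorem}\label{thm:hardness}
Let $\nu$ be a symmetric normalization and let $\varepsilon\in(0,1)$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm approximates a $\nu$-steepest circuit within $(1-\varepsilon)\rho_\nu(s)$. This holds for each of the three families of circuits, even in standard form with $n\le4s$ variables.
\end{theorem}

\begin{proof}
Take an instance from Lemma~\ref{lem:sparse} with $\gamma\le\varepsilon/8$ and $w\ge1$. Run Algorithm~\ref{alg:encode} with $k=R-w+1$, $\ve q=\one_k$, and $\tau=\gamma/k$. Consider the cone $\{\ve x\colon A\ve x=\ve 0,\ \ve x\ge\ve 0\}$ and the objective $\ve c=(-\one_k,\ve 0)$. We have $n=k+2L\le3L$ and $3L/4\le k<s\le R+1$, so $n\le4s$.

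The strictly feasible circuits at $\ve 0$ form the set $\mathcal C^+(A)$. By Lemma~\ref{lem:encode}(a), the strictly positive solution of $H\ve z=\ve f$ yields a strictly positive $\ve u\in\ker(A)$, and the circuits sign-compatible with $\ve u$ also form $\mathcal C^+(A)$. Thus, we may assume that the family is $\mathcal C^+(A)$ or $\mathcal C(A)$.

In case (N), we claim that every circuit $\ve g=(\ve v,\eta\ve z)$ satisfies
\begin{align}\label{eq:no}
\one^T\ve v\le\|\ve g\|_\infty.
\end{align}
This is clear if $\ve v$ has at most one nonzero entry. Otherwise $|\supp(\ve z)|\le R-1$, and no solution of $H\ve z=\ve f$ is supported in $\supp(\ve z)$. Lemma~\ref{lem:encode}(c) then gives $|\one^T\ve v|\le\tau\|\ve v\|_1\le\tau k\|\ve v\|_\infty\le\|\ve g\|_\infty$.

In case (Y), Lemma~\ref{lem:encode}(a) gives a nonnegative circuit with $\nu$-steepness at least
\begin{align}\label{eq:yes}
\frac{\|\ve q\|_1}{(1+\gamma)\nu(\ve q)}=\frac{\rho_\nu(k)}{1+\gamma}.
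\end{align}
We have $k/(R+2)\ge1-2w/R\ge1-3\gamma$. By Lemma~\ref{lem:distortion}, it follows that
\begin{align}\label{eq:room}
\frac{\rho_\nu(k)}{(1+\gamma)^2}\ge\frac{1-3\gamma}{(1+\gamma)^2}\,\rho_\nu(R+2)>(1-\varepsilon)\rho_\nu(R+2).
\end{align}
In particular, the steepness in (\ref{eq:yes}) exceeds $(1-\varepsilon)\rho_\nu(s)$. An algorithm with this factor therefore returns a circuit with $\one^T\ve v>\nu(\ve g)\ge\|\ve g\|_\infty$. Checking whether its output is a circuit that violates (\ref{eq:no}) distinguishes (Y) from (N) in polynomial time.
\eoproof\end{proof}

The factor $(1-\varepsilon)\rho_\nu(s)$ remains hard for the edges at a vertex of a polytope. To see this, add a variable $\sigma\ge0$ and the equation $\one^T\ve x+\Lambda\sigma=\Lambda$ with $\Lambda=n/\gamma$. The result is bounded. Its strictly feasible circuits at the vertex $(\ve 0,1)$ are the edge directions $(\ve g,-\one^T\ve g/\Lambda)$ with $\ve g\in\mathcal C^+(A)$. The new entry increases $\nu(\ve g)$ by a factor of at most $1+\gamma$, and now $s\le R+2$. Inequality (\ref{eq:room}) allows for both changes. Hence, a Euclidean steepest edge at a vertex of a standard form polytope can be approximated within $\sqrt s$, and it is NP-hard to do so within $(1-\varepsilon)\sqrt s$.

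Symmetry was used only to choose $\ve q$ and to compare distortions. Without it, we can still decide which constant factors are possible. Let $\rho_\nu(\infty)=\sup_s\rho_\nu(s)$. If this is finite, Proposition~\ref{prop:upper} attains it.

\begin{corollary}\label{cor:unique}
Let $\nu$ be any normalization, and let $1\le\alpha<\rho_\nu(\infty)$ be a constant. It is NP-hard to approximate a $\nu$-steepest circuit within $\alpha$, for each of the three families. Furthermore, there are $\beta>0$ and matrices $A$ with arbitrarily many columns $n$ for which every $Q$ with $K_\nu(\mathcal C^+(A))\subseteq Q\subseteq\alpha K_\nu(\mathcal C^+(A))$ has size at least $2^{n^\beta}$. In particular, both statements hold with $\alpha=1$ for every normalization other than the 1-norm.
\end{corollary}
\begin{proof}
Some vector $\ve q\in\R^k$ with $k\ge2$ has $\|\ve q\|_1/\nu(\ve q)>\alpha$. By sign invariance, continuity, and scaling, we may take $\ve q$ positive and integral. Fix a rational $\gamma\in(0,1/8]$ with $\alpha\le(1-2\gamma)\|\ve q\|_1/\nu(\ve q)$. The size bound is Lemma~\ref{lem:slice} with $\Gamma=2$ and large $N$. For the hardness, use this $\ve q$ in the proof of Theorem~\ref{thm:hardness}, with $L$ so large that $k\le R-w+1$. Inequality (\ref{eq:no}) still holds in case (N). In case (Y), the steepness is at least the left-hand side of (\ref{eq:yes}), which exceeds $\alpha$.
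\eoproof\end{proof}

\subsection{Normalizing by the Circuit Itself}\label{sec:direction}

In standard form, $\|\ve g\|_1$ and $\|B\ve g\|_1$ coincide. In general form they lead to two different steepest-descent rules, that of \cite{dks-22} and that of \cite{bv-22}. We conclude by showing that only the second is tractable in general.

\begin{theorem}\label{thm:direction}
Let $\nu$ be any normalization, including the 1-norm, and let $C$ be a positive integer. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm finds a strictly feasible circuit that maximizes $-\ve c^T\ve g/\nu(\ve g)$ within a factor of $2^{n^C}$, even for linear programs with a finite optimum over pointed polyhedra in general form.
\end{theorem}
\begin{proof}
Take an instance from Lemma~\ref{lem:sparse} with $\gamma=1/8$ and $w\ge1$, and let $n=2+2L$. Run Algorithm~\ref{alg:encode} with $\ve q=\one_2$ and $\tau=2^{-n^C-3}$. Consider the feasible point $\ve 0$ of
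\begin{align*}
\min\{-\one^T\ve v\colon A(\ve v,\eta\ve z)=\ve 0,\ \one^T\ve v\le1,\ \ve z\ge\ve 0\}.
\end{align*}
The optimum is finite, and the polyhedron is pointed because the first two columns of $A$ are independent.

Let $\ve g=(\ve v,\eta\ve z)\in\ker(A)$ with $\one^T\ve v\ne0$. By the rank criterion of Section~\ref{sec:normalizations}, $\ve g$ is a circuit of this polyhedron exactly when the submatrix of $A$ formed by the first two columns and the columns in $\supp(\ve z)$ has a one-dimensional kernel. In that case, $\ve g$ is also a circuit of $A$, and $|\supp(\ve z)|\le R-1$.

In case (N), Lemma~\ref{lem:encode}(c) therefore shows that every circuit of the polyhedron has $|\one^T\ve v|\le\tau\|\ve v\|_1$. In case (Y), the vector $\ve g(\ve z^0)$ from Lemma~\ref{lem:encode}(a) meets the criterion and is strictly feasible. Its ratio is at least $2/((1+2\tau)\nu(\one_2))>1/2$. An algorithm with factor $2^{n^C}$ then returns a circuit with
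\begin{align*}
\one^T\ve v>4\tau\,\nu(\ve g)\ge4\tau\|\ve v\|_\infty\ge\tau\|\ve v\|_1,
\end{align*}
which distinguishes the two cases.
\eoproof\end{proof}

\end{document}
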